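# On the Cones of Convex and SOS Quartic Forms: A Separation in 114 Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiang, Li and Zhang arranged six cones of nonnegative quartic forms into a strictly decreasing chain. The cone of all convex quartic forms is not in that chain, and they asked for an explicit convex quartic form that is not a sum of squares (SOS). The smallest such form in the literature, due to Saunderson, has 272 variables. In this paper we give one with integer coefficients in 114 variables. Consequently, for $n\ge114$ the chain splits into two strict chains, one passing through the SOS cone and the other through the convex cone. The construction uses the sum $D(x)$ of the Cayley hyperdeterminants of all $2\times2\times2$ subarrays of a three-way array $x$. For every array format whose sides are at least four, we determine exactly when $D(x)+\lambda\|x\|^4$ is nonnegative, convex, SOS, or matrix positive semidefinite. No numerical computation is needed in the proofs.

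**Keywords** Cones of quartic forms · Super-symmetric tensors · Convex forms · Sums of squares · Hyperdeterminant

**Mathematics Subject Classification** 15A69 · 14P99 · 52A41 · 90C22

## 1 Introduction

A convex quadratic form is a sum of squares of linear forms. A convex quartic form is still nonnegative, since it is even and vanishes at the origin, but its nonnegativity need not have such a certificate. This leads to the following question:

> How many variables does it take for a convex quartic form to fail to be a sum of squares?

The question arises in the work of Jiang, Li and Zhang [9]. Their main theorem orders six cones of quartic forms by strict inclusion when $n\ge6$. One of the six is the intersection of the convex cone with the SOS cone. Their theorem does not say when this intersection is smaller than the convex cone itself, and their Question 4.1 asks for an explicit form in the difference.

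Blekherman [2] had shown by a volume comparison that such forms exist for sufficiently large $n$. El Khadir [4] proved that there are none for $n\le4$. Saunderson [12] found the first explicit one. It has 272 variables and comes from the Cauchy–Schwarz inequality over the octonions. He also posed the problem of finding the least possible $n$ [12, Problem 5.4]. Mao and Wang [11], who recently proved that convex ternary sextics are SOS, record 272 as the smallest known example. The analogous comparison of convexity with sos-convexity was carried out by Ahmadi and Parrilo [1].

The arguments in [2,12] obtain convexity from a criterion of Blekherman: a quartic form is convex if its values on the unit sphere lie between $2/3$ and $4/3$. The form constructed here takes both of the values 3 and 7 on the unit sphere, so no multiple of it meets that criterion. We deduce its convexity from a sharp lower bound for a sum of hyperdeterminants. The proof of this bound adapts an idea from the proof of the DDVV inequality by Ge and Tang [6]; see also Lu [10]. To exclude an SOS representation we construct a separating tensor with a large symmetry group, as in the symmetry reduction of Gatermann and Parrilo [5] and in [12].

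The results are stated in Section 2.3.

## 2 Preliminaries

### 2.1 Notations

We use the notation of [9]. A quartic form $f$ in $n$ variables is identified with the super-symmetric tensor $\mathcal F$ satisfying $f(x)=\mathcal F(x,x,x,x)$. It is convex if and only if $\mathcal F(x,x,y,y)\ge0$ for all $x,y$. Any fourth order tensor $\mathcal G$ defines a bilinear form
$$\mathcal G(X,Y)=\sum\mathcal G_{ijk\ell}X_{ij}Y_{k\ell}$$
on matrices, and hence a linear operator on matrices. The *eigenvalues* of $\mathcal G$ are those of this operator. Norms of arrays and matrices are Euclidean, and $t_+=\max\{t,0\}$.

The cones under consideration are:

- $\mathbf S_+^{n^4}$, the nonnegative (PSD) forms;
- $\mathbf\Sigma^2_{n,4}$, the SOS forms;
- $\mathbf S^{n^4}_{\rm cvx}$, the convex forms;
- $\mathbf\Sigma^2_{\nabla^2_{n,4}}$, the sos-convex forms [8], for which $\mathcal F(x,x,y,y)$ is SOS in $(x,y)$;
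- $\mathbf S_+^{n^2\times n^2}$, the matrix PSD forms, for which $\mathcal F(X,X)\ge0$ for all symmetric $X$;
- $\mathbf\Sigma^4_{n,4}$, the sums of fourth powers of linear forms.

A super-symmetric tensor $\mathcal L$ acts linearly on quartic forms by $\mathcal L[x_ix_jx_kx_\ell]=\mathcal L_{ijk\ell}$. For symmetric $Q$ we have $\mathcal L[(x^{\rm T}Qx)^2]=\mathcal L(Q,Q)$. Hence a matrix PSD tensor $\mathcal L$ with $\mathcal L[f]<0$ proves that $f$ is not SOS.

On $\mathbf R^N$ consider the three tensors
$$\mathsf a_{ijk\ell}=\delta_{ij}\delta_{k\ell},\qquad \mathsf b_{ijk\ell}=\delta_{ik}\delta_{j\ell},\qquad \mathsf c_{ijk\ell}=\delta_{i\ell}\delta_{jk},$$
and put $\sigma=\mathsf a+\mathsf b+\mathsf c$. A *word* in these letters denotes their Kronecker product. For example, $\mathsf{abc}$ is the fourth order tensor on $\mathbf R^{N_1\times N_2\times N_3}$ that contracts the first, second and third indices of four arrays according to $\mathsf a$, $\mathsf b$ and $\mathsf c$, respectively. Permuting the four arguments permutes the letters $\mathsf a,\mathsf b,\mathsf c$ simultaneously in all positions. The symmetrization of a word is therefore its average over the six permutations of the letters.

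The $N\times N$ matrices are the orthogonal sum of the multiples of the identity ($\mathsf T$), the traceless symmetric matrices ($\mathsf S$), and the skew-symmetric matrices ($\mathsf A$). The eigenvalues of $(\mathsf a,\mathsf b,\mathsf c)$ are
$$(N,1,1)\text{ on }\mathsf T,\qquad(0,1,1)\text{ on }\mathsf S,\qquad(0,1,-1)\text{ on }\mathsf A.\tag{1}$$
Thus a word acts as a scalar on each tensor product of these subspaces, such as $\mathsf{TAA}$. The symmetric matrices are the sum of the products with an even number of factors $\mathsf A$.

### 2.2 Introducing the Hyperdeterminantal Forms

For $e\in\{0,1\}^3$ let $\bar e$ be the opposite vertex of the cube. Cayley's hyperdeterminant [3], [7, Chapter 14] of a $2\times2\times2$ array $y$ is
$$\operatorname{Det}(y)=\sum y_e^2y_{\bar e}^2-2\sum y_ey_{\bar e}y_hy_{\bar h}+4\,(y_{000}y_{011}y_{101}y_{110}+y_{111}y_{100}y_{010}y_{001}).\tag{2}$$
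The first sum runs over the four long diagonals $\{e,\bar e\}$, and the second over the six unordered pairs of distinct long diagonals. We call the monomials of the second sum *parallelograms*, and the last two monomials *tetrahedra*.

**Definition 2.1** *For $x\in\mathbf R^{N_1\times N_2\times N_3}$, let $D(x)$ be the sum of the hyperdeterminants of all $2\times2\times2$ subarrays of $x$, and let*
$$f_\lambda(x)=D(x)+\lambda\|x\|^4 .$$

Evaluated at $(x,x,x,x)$, the words of length three give five forms. Three equal letters give $\|x\|^4$. Three distinct letters give a form that we call $\tau$. If the $k$-th letter differs from the other two, which are equal, we get a form $\pi_k$. It is the squared norm of the Gram matrix of the slices of $x$ in direction $k$.

**Lemma 2.2** *It holds that $2D=\|x\|^4-g$, where $g=\pi_1+\pi_2+\pi_3-2\tau$.*

*Proof.* In a monomial of any of these forms, each index value occurs an even number of times in each position. The possible monomials and their coefficients are listed below. A *rectangle* is the product of the four entries of a $2\times2$ submatrix of one slice.

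| Monomial | $\lVert x\rVert^4$ | $\pi_1+\pi_2+\pi_3$ | $\tau$ | $\lVert x\rVert^4-g$ |
|---|---|---|---|---|
| $x_e^4$ | 1 | 3 | 1 | 0 |
| $x_e^2x_h^2$, with $e,h$ differing in one position | 2 | 6 | 2 | 0 |
| the same, in two positions | 2 | 2 | 0 | 0 |
| the same, in three positions | 2 | 0 | 0 | 2 |
| rectangle | 0 | 8 | 4 | 0 |
| parallelogram | 0 | 4 | 0 | −4 |
| tetrahedron | 0 | 0 | 4 | 8 |

Each monomial in (2) determines its subarray, so the last column agrees with $2D$. □

In particular, $D$ is invariant under $O(N_1)\times O(N_2)\times O(N_3)$.

**Definition 2.3** *Let $\Omega=\{1,2,3,4\}^2\setminus\{(1,1),(2,2)\}$. The form $f^\star$ is obtained from $5\|x\|^4+8D(x)$ on $\mathbf R^{5\times5\times5}$ by setting $x_{5jk}=0$ for $(j,k)\notin\Omega$.*

The form $f^\star$ has integer coefficients and $100+14=114$ variables.

### 2.3 Main Results and Organization of the Paper

Our main result extends Theorem 4.1 of [9] to include the convex cone.

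**Theorem 2.4** *The form $f^\star$ is convex and not SOS. If $n\ge114$, then neither of $\mathbf\Sigma^2_{n,4}$ and $\mathbf S^{n^4}_{\rm cvx}$ contains the other, and*
$$\mathbf\Sigma^4_{n,4}\subsetneq\mathbf S_+^{n^2\times n^2}\subsetneq\mathbf\Sigma^2_{\nabla^2_{n,4}}\subsetneq\left(\mathbf\Sigma^2_{n,4}\cap\mathbf S^{n^4}_{\rm cvx}\right)\subsetneq\mathbf K\subsetneq\mathbf S_+^{n^4}\tag{3}$$
*holds both for $\mathbf K=\mathbf\Sigma^2_{n,4}$ and for $\mathbf K=\mathbf S^{n^4}_{\rm cvx}$.*

The second result locates the points where the family $f_\lambda$ enters four of the cones.

**Theorem 2.5** *Let $4\le N_1\le N_2\le N_3$. The form $f_\lambda$ on $\mathbf R^{N_1\times N_2\times N_3}$ is*

1. *PSD if and only if $\lambda\ge1/4$;*
2. *convex if and only if $\lambda\ge5/8$;*
3. *SOS if and only if*
$$\lambda\ge\lambda^*:=\frac{2(N_1-1)(N_2-1)(N_3-1)}{N_1N_2N_3+2(N_1+N_2)(N_3-2)};$$
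4. *matrix PSD if and only if $\lambda\ge(N_2-1)(N_3-1)/4$.*

Section 3 proves parts 1 and 2 of Theorem 2.5, and Section 4 proves parts 3 and 4. These already give a convex form in 125 variables that is not SOS. Section 5 removes eleven variables and proves Theorem 2.4.

## 3 Nonnegativity and Convexity

We show that the form $g$ of Lemma 2.2 is convex and bounded by $\frac32\|x\|^4$. These two facts imply the convexity of $f_{5/8}=\frac12\left(\frac94\|x\|^4-g\right)$. The three lemmas of this section hold for every format.

### 3.1 Convexity of $g$

**Lemma 3.1** *The form $g$ is sos-convex.*

*Proof.* Let $\mathcal G$ be the super-symmetric tensor of $g$, and let $\langle w\rangle$ denote the value of a word $w$ at $(x,x,y,y)$. This value does not change when $\mathsf b$ and $\mathsf c$ are interchanged. Put
$$t_1=\langle\mathsf{abc}\rangle,\qquad t_2=\langle\mathsf{bac}\rangle,\qquad t_3=\langle\mathsf{bca}\rangle.$$
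In $3\mathcal G(x,x,y,y)$, the term $-2\tau$ contributes $-2(t_1+t_2+t_3)$, and $\pi_3$ contributes $\langle\mathsf{bba}\rangle+\langle\mathsf{aab}\rangle+\langle\mathsf{ccb}\rangle$.

Define
$$C_{ij,i'j'}=\sum_kx_{ijk}\,y_{i'j'k},\qquad P_{kk'}=\sum_{i,j}x_{ijk}\,y_{ijk'}.$$
Let $\Gamma_1$ interchange $i$ and $i'$, and let $\Gamma_2$ interchange $j$ and $j'$. These are commuting orthogonal involutions, and
$$\langle\mathsf{aab}\rangle=\|C\|^2,\quad t_2=\langle C,\Gamma_1C\rangle,\quad t_1=\langle C,\Gamma_2C\rangle,\quad\langle\mathsf{ccb}\rangle=\langle C,\Gamma_1\Gamma_2C\rangle,\quad\langle\mathsf{bba}\rangle=\|P\|^2 .$$
Consequently
$$\langle\mathsf{bba}\rangle+\langle\mathsf{aab}\rangle+\langle\mathsf{ccb}\rangle-t_1-t_2=\|P\|^2+\tfrac14\|(I-\Gamma_1)(I-\Gamma_2)C\|^2 .$$
Add the analogous identities for the other two directions. Each $t_k$ then appears twice, so the left sides add up to $3\mathcal G(x,x,y,y)$. The right sides are SOS in $(x,y)$. □

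### 3.2 A Sharp Lower Bound for $D$

The star-or-triangle argument below is modeled on the eigenvalue estimate of Ge and Tang [6] for commutators of symmetric matrices.

**Lemma 3.2** *For every $x$ we have $D(x)\ge-\frac14\|x\|^4$. Equivalently, $g(x)\le\frac32\|x\|^4$.*

*Proof.* By padding with zeros we may assume $N_2=N_3$. Let $\|x\|=1$, and write $X_i=(x_{ijk})_{j,k}$ for the slices in the first direction. By $O(N_1)$-invariance we may assume that the slices are mutually orthogonal. Discard the zero slices and put $\mu_i=\|X_i\|^2$. Then $\sum\mu_i=1$ and $\pi_1=\sum\mu_i^2$. Moreover,
$$\pi_2=\sum_{i,j}\|X_i^{\rm T}X_j\|^2,\qquad\pi_3=\sum_{i,j}\|X_iX_j^{\rm T}\|^2,\qquad\tau=\sum_{i,j}\operatorname{tr}\big((X_i^{\rm T}X_j)^2\big).$$
Define the symmetric function
$$K(X,Y)=\tfrac12\|X^{\rm T}Y-Y^{\rm T}X\|^2+\tfrac12\|XY^{\rm T}-YX^{\rm T}\|^2 .$$
Then $\pi_2+\pi_3-2\tau=\sum_{i,j}K(X_i,X_j)$ and $K(X,X)=0$. Lemma 2.2 gives
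$$-2D(x)=\sum_{i\ne j}\big(K(X_i,X_j)-\mu_i\mu_j\big).\tag{4}$$

We claim that if $\|X\|=1$ and $Y_1,\dots,Y_m$ are orthonormal, then
$$\sum_j\big(K(X,Y_j)-1\big)_+\le1.\tag{5}$$
By the singular value decomposition we may take $X=\operatorname{Diag}(s_1,s_2,\dots)$ with $s_p\ge0$ and $\sum s_p^2=1$. Then
$$K(X,Y)=\sum_{p<q}\Big[(s_pY_{pq}-s_qY_{qp})^2+(s_pY_{qp}-s_qY_{pq})^2\Big].$$
The nonzero eigenvalues of the operator $\mathcal K$ of this quadratic form in $Y$ are among the numbers $(s_p\pm s_q)^2$, $p<q$. Since $(s_p-s_q)^2\le1$, the left side of (5) is at most
$$\operatorname{tr}(\mathcal K-I)_+=\sum_{p<q}\big((s_p+s_q)^2-1\big)_+ .$$

A pair $\{p,q\}$ that contributes to this sum has $s_p^2+s_q^2>1/2$. Any two contributing pairs therefore meet, so these pairs form a star or a triangle. For a star with center $p$ and $r$ leaves $q$, we have $2s_p\sum_qs_q\le s_p^2+r\sum_qs_q^2$, and hence
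$$\sum_q(s_p+s_q)^2\le(r+1)\Big(s_p^2+\sum_qs_q^2\Big)\le r+1 .$$
For a triangle, the sum of the three squares $(s_p+s_q)^2$ is at most $4\sum s_p^2=4$. In both cases (5) follows.

Now put $\omega_{ij}=\big(K(X_i,X_j)/(\mu_i\mu_j)-1\big)_+$. This matrix is symmetric, and its row sums are at most one by (5). For $i\neq j$ we have $\mu_i\mu_j\le(\mu_i+\mu_j)^2/4\le(\mu_i+\mu_j)/4$. Hence (4) yields
$$-2D(x)\le\sum_{i\ne j}\omega_{ij}\,\frac{\mu_i+\mu_j}{4}\le\frac12 .\qquad\square$$

### 3.3 The Convexity Threshold

**Lemma 3.3** *If a quartic form $p$ is convex and $p(x)\le m\|x\|^4$ for all $x$, then $\frac32m\|x\|^4-p$ is convex. In particular, $f_\lambda$ is convex for all $\lambda\ge5/8$.*

*Proof.* Let $\mathcal P$ be the tensor of $p$. Take unit vectors $x,y$ and put $t=x^{\rm T}y$. Convexity gives
$$0\le\mathcal P(x+y,x+y,x-y,x-y)=p(x)+p(y)-2\mathcal P(x,x,y,y),$$
which is the quartic case of El Khadir's generalized Cauchy–Schwarz inequality [4]. Therefore
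$$16\,\mathcal P(x,x,y,y)\le2p(x)+2p(y)+12\,\mathcal P(x,x,y,y)=p(x+y)+p(x-y)\le8m(1+t^2).$$
The tensor of $\|x\|^4$ takes the value $(1+2t^2)/3$ at $(x,x,y,y)$. So the tensor of $\frac32m\|x\|^4-p$ takes a value of at least $mt^2/2\ge0$ there.

For the last assertion, apply this with $p=g$ and $m=3/2$, using Lemmas 3.1 and 3.2. □

*Proof of Theorem 2.5, parts 1 and 2.* Sufficiency is contained in Lemmas 3.2 and 3.3. For necessity, let $u$ be the unit array whose nonzero entries are
$$u_{111}=u_{212}=u_{221}=\tfrac12,\qquad u_{122}=-\tfrac12 .$$
By (2), $D(u)=-1/4$. This proves part 1.

Let $v$ be the copy of $u$ supported on $\{3,4\}^3$. Then $g(su+tv)=\frac32(s^4+t^4)$. The tensor of $f_\lambda=(\lambda+\frac12)\|x\|^4-\frac12g$, evaluated at $(u+v,u+v,u-v,u-v)$, equals
$$2\left(\lambda-\tfrac14\right)-\tfrac23\left(\lambda+\tfrac12\right)=\tfrac43\left(\lambda-\tfrac58\right).$$
This is negative when $\lambda<5/8$. □

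## 4 SOS Forms and Matrix PSD Forms

Throughout this section $4\le N_1\le N_2\le N_3$ and $n=N_1N_2N_3$.

### 4.1 A Family of Separating Tensors

Let $\mathcal W$ be the sum of the six words with three distinct letters, and define the super-symmetric tensor
$$\mathcal L_w=\sigma\sigma\sigma-w\,\mathcal W .$$
By (1), its eigenvalues on symmetric matrices are as follows. A subscript gives the position of a factor $\mathsf T$.

| Subspace | Eigenvalue of $\mathcal L_w$ |
|---|---|
| $\mathsf{SSS}$ | $8$ |
| $\mathsf{SAA},\ \mathsf{ASA},\ \mathsf{AAS}$ | $0$ |
| $\mathsf T_i$ and two factors $\mathsf S$ | $4(N_i+2)-2wN_i$ |
| $\mathsf T_i$ and two factors $\mathsf A$ | $2wN_i$ |
| $\mathsf T_i,\mathsf T_j$ and one factor $\mathsf S$ | $2(N_i+2)(N_j+2)-2w(N_i+N_j)$ |
| $\mathsf{TTT}$ | $Z_w:=\prod_i(N_i+2)-2w\sum_iN_i$ |

**Lemma 4.1** *If $0\le w\le2+4/N_3$, then $\mathcal L_w$ is matrix PSD and $Z_w>0$. Moreover,*
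$$\mathcal L_w[\|x\|^4]=nZ_w,\qquad\mathcal L_w[D]=-wn\prod_i(N_i-1).\tag{6}$$

*Proof.* The bound on $w$ makes the third row of the table nonnegative. Since $w\le3$, the fifth row is at least $2(N_i-1)(N_j-1)+6$. The last row is at least $n+2\sum_{i<j}N_iN_j-2\sum_iN_i+8>0$. So $\mathcal L_w$ is matrix PSD.

The first identity in (6) is $\mathcal L_w(I,I)=nZ_w$. For the second, note that each monomial in (2) matches exactly one word. That word has three distinct letters precisely for the two tetrahedra. Hence $\mathcal L_w$ takes the value $4-12+8(1-w)=-8w$ on each of the $\prod_i\binom{N_i}2$ hyperdeterminants. □

### 4.2 The Two Remaining Thresholds

*Proof of Theorem 2.5, part 3.* Take $w=2+4/N_3$. Then
$$N_3Z_w=(N_3+2)\big[N_1N_2N_3+2(N_1+N_2)(N_3-2)\big],$$
and (6) gives $\mathcal L_w[f_\lambda]=nZ_w(\lambda-\lambda^*)$. Thus $f_\lambda$ is not SOS for $\lambda<\lambda^*$.

For the converse we write $f_{\lambda^*}$ as a sum of squares. The orthogonal projections onto $\mathsf T$, $\mathsf S$ and $\mathsf A$ are $\mathsf a/N$, $(\mathsf b+\mathsf c)/2-\mathsf a/N$ and $(\mathsf b-\mathsf c)/2$, respectively.

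Let $p_i$ be four times the squared norm of the projection of $xx^{\rm T}$ onto the product with $\mathsf S$ in position $i$ and $\mathsf A$ elsewhere. Let $q$ be $2N_3$ times the squared norm of its projection onto $\mathsf{SST}$. These forms are SOS. Expanding the projections into words gives, for $\{i,j,k\}=\{1,2,3\}$,
$$p_i=\|x\|^4+\pi_i-\pi_j-\pi_k-\frac2{N_i}(\pi_i-\tau),$$
$$q=\pi_3+\tau-\frac{2\pi_1}{N_2}-\frac{2\pi_2}{N_1}+\frac{2\|x\|^4}{N_1N_2}.$$
Put
$$\eta=\frac12-\frac1{N_1}-\frac1{N_2}\ge0,\qquad\gamma=\frac{\eta N_3}{N_3-1}\ge 0,\qquad\kappa=1-2\eta+\gamma>0 .$$
In $p_1+p_2+q+\gamma p_3$, each $\pi_k$ has coefficient $-\kappa$, and $\tau$ has coefficient $2\kappa$. Collecting the remaining terms and using Lemma 2.2, we obtain
$$p_1+p_2+q+\gamma p_3=2\kappa D+2\Big(1-\frac1{N_1}\Big)\Big(1-\frac1{N_2}\Big)\|x\|^4=2\kappa f_{\lambda^*}.$$
Hence $f_\lambda$ is SOS for all $\lambda\ge\lambda^*$. □

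*Proof of Theorem 2.5, part 4.* Let $\mathcal U=\mathsf{aaa}+\mathsf{bbb}+\mathsf{ccc}$. The tensors of $\|x\|^4$, $\pi_1+\pi_2+\pi_3$ and $\tau$ are $\mathcal U/3$, $(\sigma\sigma\sigma-\mathcal U-\mathcal W)/6$ and $\mathcal W/6$, respectively. So the tensor of $12f_\lambda$ is
$$(4\lambda+3)\,\mathcal U-\mathcal L_3 .$$
On symmetric matrices, $\mathcal U$ has eigenvalue $n+2$ on $\mathsf{TTT}$ and eigenvalue 2 elsewhere. The largest eigenvalue of $\mathcal L_3$ outside $\mathsf{TTT}$ is $2(N_2-1)(N_3-1)+6$. Nonnegativity outside $\mathsf{TTT}$ is therefore equivalent to the stated condition on $\lambda$. That condition also gives nonnegativity on $\mathsf{TTT}$, because $Z_3\le(3/2)^3n$ and $4\lambda+3\ge12$. □

The same family shows both failures of inclusion between the SOS cone and the convex cone.

**Example 4.1** *(A form in $\mathbf\Sigma^2_{n,4}\setminus\mathbf S^{n^4}_{\rm cvx}$ when $n=64$)* For the format $4\times4\times4$ we have $\lambda^*=9/16$. Thus $f_\lambda$ is SOS and not convex for $9/16\le\lambda<5/8$.

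**Example 4.2** *(A form in $\mathbf S^{n^4}_{\rm cvx}\setminus\mathbf\Sigma^2_{n,4}$ when $n=125$)* For the format $5\times5\times5$ we have $\lambda^*=128/185$. Thus $f_\lambda$ is convex and not SOS for $5/8\le\lambda<128/185$.

## 5 The Hierarchy in 114 Variables

For the format $4\times5\times5$ we have $\lambda^*=48/77$, which falls short of $5/8$ by only $1/616$. We now show that fourteen entries of a fifth slice make up the difference.

### 5.1 Extending the Separating Tensor

We work with 116 variables. They are the entries of four $5\times5$ slices $X_1,\dots,X_4$ and of a $4\times4$ matrix $Y$, which occupies the upper left corner of the fifth slice. The letters $e,h$ denote cells of a slice, and *the corner* means $\{1,2,3,4\}^2$. On $\mathbf R^{4\times4}$ define the tensors
$$\mathcal M=\sigma\sigma-3(\mathsf{bc}+\mathsf{cb}),\qquad\mathcal H=\sigma\sigma+\tfrac{11}2(\mathsf{aa}+\mathsf{bb}+\mathsf{cc}).$$
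The tensor $\mathcal H$ is super-symmetric. The tensor $\mathcal M$ is symmetric in its first two arguments and in its last two.

For $s>0$, define a super-symmetric tensor $\Lambda$ by its values on monomials:

- On monomials in $X$ alone, $\Lambda$ agrees with $\mathcal L_{14/5}$ for the format $4\times5\times5$.
- On monomials of odd degree in $Y$, it vanishes.
- $\Lambda[X_{i,e}X_{i',e'}Y_hY_{h'}]=s\,\delta_{ii'}\mathcal M_{ee'hh'}$ if $e$ and $e'$ both lie in the corner. Otherwise this value is zero.
- On monomials in $Y$ alone, $\Lambda$ agrees with $s^2\mathcal H$.

**Lemma 5.1** *The tensor $\Lambda$ is matrix PSD.*

*Proof.* Write a quadratic form as $q_1+q_2$, where $q_1$ is bilinear in $(X,Y)$ and $q_2$ is a form in $X$ plus a form in $Y$. Since $\Lambda[q_1q_2]=0$, we may treat the two parts separately.

*The bilinear part.* Let $q_1=\sum_{i,e,h}B^i_{eh}X_{i,e}Y_h$, and let $\hat B^i$ be the restriction of $B^i$ to cells $e$ in the corner. Then
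$$\Lambda[q_1^2]=s\sum_i\mathcal M'(\hat B^i,\hat B^i),$$
where $\mathcal M'=\sigma\sigma-3(\mathsf{ac}+\mathsf{ca})$ is $\mathcal M$ with its second and third arguments interchanged. By (1) with $N=4$, the eigenvalues of $\mathcal M'$ are 12 on $\mathsf{TT}$, $\mathsf{TA}$ and $\mathsf{AT}$, 4 on $\mathsf{SS}$, and 0 on the other products. Hence $\Lambda[q_1^2]\ge0$.

*The remaining part.* Let $Q$ and $B$ be the symmetric matrices of the $X$-part and the $Y$-part of $q_2$. Write $Q=Q'+I_4\otimes A$, where $Q'$ lies in the sum of the products whose first factor is $\mathsf S$ or $\mathsf A$.

Let $\iota$ extend by zeros a matrix indexed by the corner cells. Define an operator $\mathcal E$ on symmetric matrices by $\mathcal L_{14/5}(I_4\otimes A)=I_4\otimes\mathcal EA$. Its eigenvalues are read from the table in Section 4.1 and are listed below; all of them are positive. The partial trace of $Q'$ over the first factor is zero, so
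$$\Lambda[q_2^2]=\mathcal L_{14/5}(Q',Q')+4\langle A,\mathcal EA\rangle+8s\langle A,\iota\mathcal MB\rangle+s^2\langle B,\mathcal HB\rangle .$$
The first term is nonnegative by Lemma 4.1. After minimizing over $A$, it remains to prove that
$$\mathcal H\succeq4\,\mathcal M\,\iota^*\mathcal E^{-1}\iota\,\mathcal M\quad\text{on symmetric matrices.}\tag{7}$$

In each of the two factors, extension from size four to size five maps $\mathsf S$ into $\mathsf S$ and $\mathsf A$ into $\mathsf A$. It maps the unit vector $I_4/2$ to
$$\sqrt{4/5}\;\frac{I_5}{\sqrt5}+\sqrt{1/5}\;J,$$
where $J$ is a unit vector of $\mathsf S$ orthogonal to the traceless symmetric matrices of size four. It follows that $\iota^*\mathcal E^{-1}\iota$ acts as a scalar on each product for size four. On $\mathsf{TS}$ and $\mathsf{ST}$ this scalar is
$$\frac45\cdot\frac5{168}+\frac15\cdot\frac58=\frac{25}{168}.$$
On $\mathsf{TT}$ it is
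$$\frac{16}{25}\cdot\frac5{1078}+\frac8{25}\cdot\frac5{168}+\frac1{25}\cdot\frac58=\frac{101}{8085}+\frac1{40}<\frac3{80}.$$
The eigenvalues are collected in the following table. The first row refers to size five and the others to size four.

| Operator | $\mathsf{SS}$ | $\mathsf{AA}$ | $\mathsf{TS},\mathsf{ST}$ | $\mathsf{TT}$ |
|---|---|---|---|---|
| $\mathcal E$ | $8/5$ | $112/5$ | $168/5$ | $1078/5$ |
| $\iota^*\mathcal E^{-1}\iota$ | $5/8$ | $5/112$ | $25/168$ | $<3/80$ |
| $\mathcal M$ | $-2$ | $6$ | $6$ | $30$ |
| $4\mathcal M\iota^*\mathcal E^{-1}\iota\mathcal M$ | $10$ | $45/7$ | $150/7$ | $<135$ |
| $\mathcal H$ | $15$ | $11$ | $23$ | $135$ |

Comparing the last two rows proves (7). □

### 5.2 Evaluating the Form

We regard $f^\star$ as a form in the 116 variables that does not involve $Y_{11}$ or $Y_{22}$.

**Lemma 5.2** *It holds that $\Lambda[f^\star]=280-3680s+8420s^2$.*

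*Proof.* Call two distinct cells *aligned* if they share a row or a column. The corner has 48 aligned pairs. Each of the two deleted cells belongs to six of them, and the deleted cells are not aligned with each other. So $\Omega$ has 36 aligned pairs and $\binom{14}2-36=55$ non-aligned pairs.

Each monomial of $D$ has two factors in each of two slices. Its degree in $Y$ is therefore zero or two. We group the terms of $f^\star$ by their degree in $Y$.

*Degree zero.* By (6), these terms contribute
$$5\cdot100\cdot\tfrac{1078}5-8\cdot\tfrac{14}5\cdot100\cdot48=107800-107520=280 .$$

*Degree four.* Only $5\|x\|^4$ contributes. We have $\mathcal H_{hhhh}=51/2$. The entry $\mathcal H_{hhh'h'}$ equals $17/2$ for aligned cells and $13/2$ for non-aligned cells. The contribution is
$$5s^2\left(14\cdot\tfrac{51}2+72\cdot\tfrac{17}2+110\cdot\tfrac{13}2\right)=8420s^2 .$$

*Degree two.* For each $h$ we have $\sum_e\mathcal M_{eehh}=30$, the eigenvalue of $\mathcal M$ on $\mathsf{TT}$. So $5\|x\|^4$ contributes $10\cdot4\cdot14\cdot30\,s=16800s$.

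For $D$, fix one of the four slices $X_i$. Only monomials whose cells all lie in the corner have a nonzero value. By (2), they are the following.

- For each $h\in\Omega$, there are nine monomials $X_{i,e}^2Y_h^2$ with $e\neq h$ not aligned with $h$. Each has coefficient 1 and value $s$.
- For each aligned pair in $\Omega$, there are three parallelograms. Each has coefficient $-2$ and value $s$.
- For each non-aligned pair in $\Omega$, there is one parallelogram, with coefficient $-2$ and value $s$. There is also one tetrahedron, with coefficient 4 and value $(1-3)s=-2s$.

Their total is $(126-6\cdot36-10\cdot55)s=-640s$. Hence $8D$ contributes $8\cdot4\cdot(-640)s=-20480s$, and the terms of degree two add up to $-3680s$. □

### 5.3 The Hierarchical Structure

*Proof of Theorem 2.4.* The form $f^\star$ is the restriction of $8f_{5/8}$ to a linear subspace, so it is convex by Lemma 3.3. Take $s=1/5$. Then $\Lambda$ is matrix PSD by Lemma 5.1, and Lemma 5.2 gives
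$$\Lambda[f^\star]=-\frac{596}5<0 .$$
Hence $f^\star$ is not SOS. For $n>114$, the same polynomial, regarded as a form in $n$ variables, remains convex and not SOS.

The chain (3) with $\mathbf K=\mathbf\Sigma^2_{n,4}$ holds for all $n\ge6$ by [9, Theorem 4.1]. In particular, there is an SOS form that is not convex. Such a form shows that $\mathbf\Sigma^2_{n,4}\not\subseteq\mathbf S^{n^4}_{\rm cvx}$ and that the inclusion $\mathbf S^{n^4}_{\rm cvx}\subseteq\mathbf S_+^{n^4}$ is strict. Finally, $f^\star$ shows that $\mathbf\Sigma^2_{n,4}\cap\mathbf S^{n^4}_{\rm cvx}\subsetneq\mathbf S^{n^4}_{\rm cvx}$. □

We do not claim that 114 is the least dimension in which the two chains separate. The least dimension is at least five by [4], and the problem of determining it [12, Problem 5.4] is not settled here. The closeness of $48/77$ to $5/8$ suggests a more specific question.

**Question 5.1** *Is there a convex quartic form in at most 100 variables that is not SOS?*
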